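\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\otilde}{\tilde{O}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\ones}{\vec{1}}
\newcommand{\resVI}{\texttt{ResidualVI}}
\newcommand{\restartVI}{\texttt{RestartedResidualVI}}

\begin{document}

\title{Value Iteration on the Residual and\\ a Simpler Proof of Fast Running Times for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
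In this paper we give a short proof of the two main running time bounds of Sidford, Wang, Wu, and Ye for discounted Markov Decision Processes (DMDPs). For a DMDP with state set $S$, action set $A$, discount factor $\gamma\in(0,1)$, and rewards of magnitude at most $M$, we find an $\epsilon$-optimal policy with probability $1-\delta$ in time\footnote{Here $\otilde(f)$ means $O(f\log^{O(1)}f)$. Logarithms in asymptotic bounds are read as being at least $1$.}
\[
\otilde\left(\left(|S|^2|A|+\frac{|S||A|}{(1-\gamma)^2}\right)\log\left(\frac{M}{\epsilon}\right)\log\left(\frac1\delta\right)\right)
\]
when the transition probabilities are given, and in time
\[
\otilde\left(\frac{|S||A|M^2}{(1-\gamma)^4\epsilon^2}\log\left(\frac1\delta\right)\right)
\]
when transitions can be sampled at unit cost. The first bound has $(1-\gamma)^{-2}$ where the original has $(1-\gamma)^{-3}$, and so it also recovers a later improvement of Jin, Karmarkar, Sidford, and Wang. The second holds for every non-trivial $\epsilon$.

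Both bounds follow from one lemma about a three-line loop, proved by a telescoping sum and Azuma's inequality. The argument needs no monotone underestimates, truncation, anchoring, or variance estimates.
\end{abstract}

\section{Introduction}

A discounted Markov Decision Process (DMDP) models an agent who moves among finitely many states. At state $i\in S$ the agent picks an action $a\in A$, collects a reward $r_a(i)\in[-M,M]$, and moves to a state drawn from a distribution $p_a(i)$. A reward collected $t$ steps in the future is weighted by $\gamma^t$. The computational problem is to choose one action per state so that, from every starting state, the expected total reward is within $\epsilon$ of the best possible. Such a choice is called an $\epsilon$-optimal policy.

Value iteration solves this problem using roughly $1/(1-\gamma)$ passes over the $|S|^2|A|$ transition probabilities. Sidford, Wang, Wu, and Ye \cite{SWWY18} showed that sampling can replace all but logarithmically many of these passes, and all of them if moderate accuracy suffices. Their main result is that an $\epsilon$-optimal policy can be found with probability $1-\delta$ in time
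\begin{equation}\label{eq:old-linear}
\otilde\left(\left(|S|^2|A|+\frac{|S||A|}{(1-\gamma)^3}\right)\log\left(\frac{M}{\epsilon}\right)\log\left(\frac1\delta\right)\right),
\end{equation}
and, given unit-cost sampling and $\epsilon\le M/\sqrt{1-\gamma}$, in time
\begin{equation}\label{eq:old-sublinear}
\otilde\left(\frac{|S||A|M^2}{(1-\gamma)^4\epsilon^2}\log\left(\frac1\delta\right)\right).
\end{equation}
The purpose of this paper is to prove these two statements with less machinery.

\subsection{Our Results}

We analyze one routine, $\resVI$, which multiplies the size of the Bellman residual by at most a chosen factor $\eta\in(0,1]$, with probability $1-\delta$, in time
\[
O\left(\frac{|S||A|}{(1-\gamma)^2\eta^2}\log\left(\frac2\eta\right)\log\left(\frac{2|S||A|}{\delta}\right)\right).
\]
Calling it repeatedly with $\eta=1/2$ proves \eqref{eq:old-linear}, with the exponent $3$ lowered to $2$ (Theorem~\ref{thm:linear}). Calling it once with $\eta=(1-\gamma)\epsilon/(2M)$ proves \eqref{eq:old-sublinear} for all $\epsilon<2M/(1-\gamma)$ (Theorem~\ref{thm:sublinear}). For larger $\epsilon$ every policy is $\epsilon$-optimal. In both cases the output is a stationary deterministic policy, and the number of samples is fixed in advance.

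Neither strengthening is new as a complexity bound (see Section~\ref{sec:previous}). The contribution is the proof, which consists of Lemma~\ref{lem:quality}, a standard fact about greedy policies (Lemma~\ref{lem:policy}), and a count of operations.

\subsection{Approach Overview}

We work with tables $Q\in\R^{S\times A}$. Write $V(Q)$ for the vector of maxima over actions and $P$ for the transition matrix. Exact value iteration adds to $Q$ its \emph{residual} $R(Q)=r+\gamma PV(Q)-Q$. Starting from $d_0=R(Q_0)$, it can therefore be written in terms of its steps:
\[
Q_t=Q_{t-1}+d_{t-1},\qquad d_t=\gamma P\big(V(Q_t)-V(Q_{t-1})\big).
\]
We run this recursion with each multiplication by $P$ replaced by an average over $m$ fresh samples, and we make no other change.

Neither maximizing nor averaging can increase an $\ell_\infty$ distance. Hence the steps shrink by a factor $\gamma$ in each round \emph{whatever samples are drawn}. The only effect of the noise is that $d_t$ drifts away from the true residual $R(Q_t)$. This drift is a martingale whose increments are bounded by the step sizes, which we already know. So its size is about $\norm{d_0}/\sqrt{(1-\gamma)m}$.

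It matters that progress is measured by the residual rather than by the distance to the optimal values. An iterate at distance $\alpha$ from the optimum can take a step of order $\alpha$, and its greedy policy can lose on the order of $\alpha/(1-\gamma)$. The first difficulty is met in \cite{JKSW24} by truncating steps to length $(1-\gamma)\alpha$, and the second is met in \cite{SWWY18} by maintaining increasing underestimates. A residual of size $(1-\gamma)\alpha$ removes both difficulties: it bounds every later step by $(1-\gamma)\alpha$, and it bounds the loss of the greedy policy by $2\alpha$.

\section{Previous Work}\label{sec:previous}

We discuss the work closest to our argument and refer to \cite{Put94} for the classical theory.

\paragraph{Variance Reduction with a Fixed Reference}
The algorithms of \cite{SWWY18} run in epochs. Each epoch computes or estimates $Pv_0$ for a reference vector $v_0$ and then samples $P(v_t-v_0)$ in every round. Obtaining a policy within the time \eqref{eq:old-sublinear} takes a second, monotone version of the method, which shifts its estimates downward and carries a policy along with the values. Variance-sensitive analyses lower the exponent $4$ to $3$ for small $\epsilon$, for policies in \cite{SWWYY18} and for values in \cite{Wai19}.

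\paragraph{Recursive Sampling}
Estimating differences of consecutive iterates is the idea behind SARAH \cite{NLST17}. A related update appears in Speedy Q-learning \cite{AMGK11}, which has a $(1-\gamma)^{-4}\epsilon^{-2}$ bound for values. Jin, Karmarkar, Sidford, and Wang \cite{JKSW24} brought to value iteration the estimator that we use. Combining it with truncation, monotone underestimates, and Freedman's inequality, they obtained the $(1-\gamma)^{-2}$ term of Theorem~\ref{thm:linear}, as well as a sublinear bound stronger than \eqref{eq:old-sublinear}.

The closest proof to ours is that of Lee, Bravo, and Cominetti \cite{LBC25}. They apply the same estimator to $Q$-tables, control its error by an Azuma-type argument, and pass from a small residual to a greedy policy. For DMDPs this gives a bound of the form \eqref{eq:old-sublinear}. We take this outline from them. Their method, designed first for average rewards, drives the residual down by Halpern's anchored iteration and chooses its batch sizes from the observed steps. The analysis must therefore treat an inexact anchored iteration and a random sample count. Diakonikolas \cite{Dia26} studies stochastic fixed-point equations in a much more general setting, using a gradual Halpern scheme. That work explicitly exploits a recursive estimator that is Lipschitz along every sample path, and it reduces the residual epoch by epoch through an induction that couples the residual with the stochastic error.

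\paragraph{Optimal Sample Complexity}
Solving an empirical model needs only $\otilde(|S||A|M^2(1-\gamma)^{-3}\epsilon^{-2})$ samples \cite{AKY20,LWCGC20,ZC26}. These proofs use leave-one-out arguments and variance bounds, and a running time requires a separate solver. Chen, Lu, and Zhang \cite{CLZ26} reach the same sample bound for all non-trivial $\epsilon$ without storing a model. We do not recover these sharper results.

\paragraph{Summary}
The estimator, the use of the residual, and pathwise control of the steps all have precedents above. Restarting from an exactly computed residual is classical iterative refinement, whose Monte Carlo form for linear systems goes back to Halton \cite{Hal62}. Our observation is that for DMDPs the unmodified recursion already suffices, and that one relative bound on its residual gives both running times. Table~\ref{tab:compare} lists what this removes.

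\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|p{8.2cm}|}
\hline
Proof & Bounds covered & Ingredients beyond sampling differences \\ \hline
\cite{SWWY18} & \eqref{eq:old-linear} and \eqref{eq:old-sublinear} & Hoeffding's inequality; epochs for both bounds; sampled offsets and monotone underestimates for \eqref{eq:old-sublinear} \\ \hline
\cite{JKSW24} & \eqref{eq:old-linear} and \eqref{eq:old-sublinear} & Freedman's inequality; epochs for both bounds; offsets; monotone underestimates; truncation \\ \hline
\cite{LBC25} & \eqref{eq:old-sublinear} & An Azuma-type inequality; Halpern anchoring; data-dependent batch sizes \\ \hline
This paper & \eqref{eq:old-linear} and \eqref{eq:old-sublinear} & Azuma's inequality; restarts for \eqref{eq:old-linear} only \\ \hline
\end{tabular}
\caption{\textbf{Proofs of the Two Running Times.} A bound counts as covered if it or a stronger one is proved.}
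\label{tab:compare}
\end{table}

\section{Preliminaries}

Fix a DMDP $(S,A,P,r,\gamma)$. Here $r\in\R^{S\times A}$ satisfies $\norm{r}\le M$ for a known $M>0$, and $P\in\R^{(S\times A)\times S}$ has the probability vector $p_a(i)$ as its row $(i,a)$. We abbreviate
\[
N=|S||A| \qquad\text{and}\qquad \beta=\frac{1}{1-\gamma}.
\]

As in \cite{SWWY18}, running time counts arithmetic operations, and an independent sample from any $p_a(i)$ is charged $O(1)$. For the sublinear bound this is a hypothesis. When $P$ is given explicitly, alias tables \cite{Vos91} provide such a sampler after $O(|S|^2|A|)$ preprocessing.\footnote{Binary search in the prefix sums of each row also suffices, at the cost of a factor $O(\log|S|)$ that $\otilde$ absorbs. If a sampler takes $O(1)$ time only in expectation, our time bounds hold in expectation.}

\begin{definition}[Policies and Values]
A \emph{policy} is a vector $\pi\in A^S$. For a table or matrix $X$ with rows indexed by $S\times A$, let $X_\pi$ be its restriction to the rows $(i,\pi_i)$, $i\in S$. The \emph{value} of $\pi$ is $v_\pi=\sum_{t\ge0}\gamma^tP_\pi^tr_\pi=(I-\gamma P_\pi)^{-1}r_\pi$. The \emph{optimal value} $v^*$ is the entrywise maximum of $v_\pi$ over all policies, and $\pi$ is \emph{$\epsilon$-optimal} if $\norm{v^*-v_\pi}\le\epsilon$.
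\end{definition}

Every value has entries in $[-\beta M,\beta M]$, so only the range $\epsilon<2\beta M$ needs an algorithm.

\begin{definition}[Residual]
For $Q\in\R^{S\times A}$ define $V(Q)\in\R^S$ by $V(Q)_i=\max_{a\in A}Q(i,a)$. The \emph{residual} of $Q$ is
\[
R(Q)=r+\gamma PV(Q)-Q .
\]
A policy $\pi$ is \emph{greedy} for $Q$ if $Q_\pi=V(Q)$.
\end{definition}

\subsection{Value Iteration Facts}

Two facts are immediate from the definitions: $R(0)=r$, and
\begin{equation}\label{eq:max}
\norm{V(Q+d)-V(Q)}\le\norm{d}\qquad\text{for all }Q,d\in\R^{S\times A}.
\end{equation}
The only other fact we need is that a small residual certifies the greedy policy. Bounds of this kind are classical \cite{WB93}, and we include the proof.

\begin{lemma}[Obtaining a Policy]\label{lem:policy}
If $\pi$ is greedy for $Q$, then $\pi$ is $2\beta\norm{R(Q)}$-optimal.
\end{lemma}

\begin{proof}
Let $v=V(Q)$ and $\rho=\norm{R(Q)}$. For every policy $\sigma$,
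\[
(I-\gamma P_\sigma)(v_\sigma-v)=r_\sigma+\gamma P_\sigma v-v=R(Q)_\sigma+(Q_\sigma-v).
\]
The vector $Q_\sigma-v$ is entrywise nonpositive, and it vanishes for $\sigma=\pi$. The matrix $(I-\gamma P_\sigma)^{-1}=\sum_{t\ge0}\gamma^tP_\sigma^t$ is nonnegative with row sums $\beta$. Hence $v_\sigma\le v+\beta\rho\ones$ for every $\sigma$, and $v_\pi\ge v-\beta\rho\ones$.
\end{proof}

\section{DMDP Algorithms}

This section proves both running times. It is arranged as follows:
\begin{itemize}
\item Section~\ref{sec:residual}: we define $\resVI$ and show that it shrinks the residual.
\item Section~\ref{sec:linear}: we call it logarithmically many times to get the nearly linear bound.
\item Section~\ref{sec:sublinear}: we call it once to get the sublinear bound.
\end{itemize}

\subsection{Value Iteration on the Residual}\label{sec:residual}

Algorithm~\ref{alg:res} keeps a table $Q_t$ together with an estimate $d_t$ of its residual. It accesses $P$ only through samples.

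\begin{algorithm}[H]
\caption{Residual VI: $\resVI(Q_0,d_0,\eta,\delta)$}
\label{alg:res}
\begin{algorithmic}[1]
\Require A table $Q_0\in\R^{S\times A}$ and its residual $d_0=R(Q_0)$
\Require A reduction factor $\eta\in(0,1]$ and a failure probability $\delta\in(0,1)$
\State $L=\lceil\beta\ln(2/\eta)\rceil$ and $m=\lceil32\beta\eta^{-2}\ln(2N/\delta)\rceil$
\For{$t=1,\dots,L$}
\State $Q_t=Q_{t-1}+d_{t-1}$
\State $u_t=\gamma\,(V(Q_t)-V(Q_{t-1}))$
\State for each $(i,a)$, let $d_t(i,a)$ be the average of $u_t(j)$ over $m$ fresh samples $j\sim p_a(i)$
\EndFor
\State \Return $Q_L$
\end{algorithmic}
\end{algorithm}

The analysis uses the basic form of Azuma's inequality.

\begin{theorem}[Azuma's Inequality \cite{Azu67,Hoe63}]\label{thm:azuma}
Let $X_1,\dots,X_n$ be a martingale difference sequence with $|X_k|\le c_k$ for constants $c_k>0$. Then for every $\lambda>0$,
\[
\Prob\left[\Big|\sum_{k=1}^nX_k\Big|\ge\lambda\right]\le2\exp\left(-\frac{\lambda^2}{2\sum_{k=1}^nc_k^2}\right).
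\]
\end{theorem}

\begin{lemma}[Quality of Residual VI]\label{lem:quality}
With probability at least $1-\delta$, the output of $\resVI$ (Algorithm~\ref{alg:res}) satisfies $\norm{R(Q_L)}\le\eta\norm{R(Q_0)}$.
\end{lemma}

\begin{proof}
Let $\rho=\norm{d_0}$. If $\rho=0$ the table never changes, so assume $\rho>0$. Each entry of $d_t$ is an average of entries of $u_t$, and $\norm{u_t}\le\gamma\norm{d_{t-1}}$ by \eqref{eq:max}. Thus, for every outcome of the samples,
\begin{equation}\label{eq:steps}
\norm{d_t}\le\norm{u_t}\le\gamma^t\rho\qquad(1\le t\le L).
\end{equation}
The definition of $R$ gives $R(Q_t)-R(Q_{t-1})=Pu_t-d_{t-1}$. Summing over $t$ and using $R(Q_0)=d_0$,
\begin{equation}\label{eq:telescope}
R(Q_L)=d_L+\sum_{t=1}^{L}(Pu_t-d_t).
\end{equation}
By \eqref{eq:steps}, the first term has norm at most $\gamma^L\rho\le e^{-L/\beta}\rho\le\eta\rho/2$.

Now fix $(i,a)$. Entry $(i,a)$ of the sum in \eqref{eq:telescope} consists of $Lm$ terms, namely
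\[
\frac{p_a(i)^\top u_t-u_t(j)}{m}
\]
for each round $t$ and each sample $j$ drawn for $(i,a)$ in that round. The vector $u_t$ is determined by the earlier rounds, so each term has mean zero conditioned on all samples drawn before it. By \eqref{eq:steps}, each term of round $t$ has magnitude at most $2\gamma^t\rho/m$. The squares of these bounds add up to $(4\rho^2/m)\sum_{t=1}^L\gamma^{2t}\le4\beta\rho^2/m$. By Theorem~\ref{thm:azuma}, the entry exceeds $\eta\rho/2$ in magnitude with probability at most
\[
2\exp\left(-\frac{m\eta^2}{32\beta}\right)\le\frac{\delta}{N}.
\]
A union bound over the $N$ entries completes the proof.
\end{proof}

\begin{lemma}[Runtime of Residual VI]\label{lem:runtime}
$\resVI$ (Algorithm~\ref{alg:res}) runs in time
\[
O\left(N\beta^2\eta^{-2}\log(2/\eta)\log(2N/\delta)\right).
\]
\end{lemma}

\begin{proof}
Each of the $L$ rounds takes $Nm$ samples and $O(Nm)$ operations. The quantities rounded up to define $L$ and $m$ are at least $\ln2$, so rounding costs only a constant factor.
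\end{proof}

\subsection{High Precision in Nearly Linear Time}\label{sec:linear}

When $P$ is given, one pass over it computes a residual exactly. We can then halve the residual as many times as we like, at the same cost each time.

\begin{algorithm}[H]
\caption{Restarted Residual VI: $\restartVI(\epsilon,\delta)$}
\label{alg:restart}
\begin{algorithmic}[1]
\Require An accuracy $\epsilon\in(0,2\beta M)$ and a failure probability $\delta\in(0,1)$
\State $K=\lceil\log_2(2\beta M/\epsilon)\rceil$ and $Q=0$
\For{$k=1,\dots,K$}
\State compute $R(Q)$ exactly and replace $Q$ by $\resVI(Q,R(Q),1/2,\delta/K)$
\EndFor
\State \Return a greedy policy for $Q$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Policies in Nearly Linear Time]\label{thm:linear}
Let $0<\epsilon<2M/(1-\gamma)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:restart} returns an $\epsilon$-optimal policy. Its running time is
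\[
O\left(K\left(|S|^2|A|+\frac{|S||A|}{(1-\gamma)^2}\log\frac{2|S||A|K}{\delta}\right)\right),
\qquad K=\left\lceil\log_2\frac{2M}{(1-\gamma)\epsilon}\right\rceil .
\]
\end{theorem}

\begin{proof}
The initial residual is $R(0)=r$, of norm at most $M$. By Lemma~\ref{lem:quality}, conditioned on the earlier calls, each call fails to halve the norm of the residual with probability at most $\delta/K$. So with probability at least $1-\delta$ the final residual has norm at most $2^{-K}M\le\epsilon/(2\beta)$, and Lemma~\ref{lem:policy} shows that the output is $\epsilon$-optimal. Each of the $K$ iterations spends $O(|S|^2|A|)$ on the residual and, by Lemma~\ref{lem:runtime}, $O(N\beta^2\log(2NK/\delta))$ on the call.
\end{proof}

Since $K=O(\log\beta+\log(M/\epsilon))$, this gives the first bound in the abstract, and in particular \eqref{eq:old-linear}.

\subsection{A Single Call in Sublinear Time}\label{sec:sublinear}

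The residual of the zero table is $r$, which we know without reading $P$. One call from this starting point is enough.

\begin{theorem}[Policies in Sublinear Time]\label{thm:sublinear}
Let $0<\epsilon<2M/(1-\gamma)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, any greedy policy for the output of $\resVI(0,r,\epsilon/(2\beta M),\delta)$ is $\epsilon$-optimal. Such a policy is computed in time
\[
O\left(\frac{|S||A|M^2}{(1-\gamma)^4\epsilon^2}\log\left(\frac{4M}{(1-\gamma)\epsilon}\right)\log\left(\frac{2|S||A|}{\delta}\right)\right).
\]
\end{theorem}

\begin{proof}
Put $\eta=\epsilon/(2\beta M)<1$. By Lemma~\ref{lem:quality}, with probability at least $1-\delta$ the residual of the output has norm at most $\eta M=\epsilon/(2\beta)$. Lemma~\ref{lem:policy} gives the accuracy, and Lemma~\ref{lem:runtime} gives the time.
\end{proof}

This establishes \eqref{eq:old-sublinear} and completes the proof of the main result of \cite{SWWY18}.

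\section{Finite Horizon Markov Decision Processes}

As an extension, \cite{SWWY18} also considers maximizing the undiscounted reward over $H$ steps, where the policy may depend on the number of steps remaining. Their sampling algorithm for this problem takes time $\otilde(NM^2H^5\epsilon^{-2}\log(1/\delta))$. The loop above handles this case too, and saves a factor of $H$. We include it to illustrate the method. See \cite{SWWYY18} for sharper sample bounds at high accuracy. We do not revisit the second finite horizon algorithm of \cite{SWWY18}, which mixes sampling with exact passes over $P$.

\begin{theorem}[Finite Horizon Policies]
Let $0<\epsilon<2HM$ and $\delta\in(0,1)$. With probability at least $1-\delta$, an $\epsilon$-optimal policy for horizon $H$ can be computed in time $O(NM^2H^4\epsilon^{-2}\log(2NH/\delta))$.
\end{theorem}

\begin{proof}
Set $\gamma=1$, also in the definition of $R$. Run the loop of Algorithm~\ref{alg:res} from $Q_0=0$ and $d_0=r$, with $L=H$ and $m=\lceil32H^3M^2\epsilon^{-2}\ln(2NH/\delta)\rceil$. This takes time $O(NHm)$. When $t$ steps remain, act greedily for $Q_t$.

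Let $e_t=R(Q_t)-d_t$ for $0\le t<H$, so that $e_0=0$. The derivations of \eqref{eq:steps} and \eqref{eq:telescope} are valid for $\gamma=1$ and for any number of rounds. Hence each entry of $e_t$ is a sum of at most $Hm$ martingale differences bounded by $2M/m$. By Theorem~\ref{thm:azuma}, it exceeds $\epsilon/(2H)$ in magnitude with probability at most $2\exp(-m\epsilon^2/(32H^3M^2))\le\delta/(NH)$. So with probability at least $1-\delta$ we have $\norm{e_t}\le\epsilon/(2H)$ for all $t$.

Now $Q_{t+1}=Q_t+d_t=(r-e_t)+PV(Q_t)$. This is exact backward induction for the problem whose reward is $r-e_t$ when $t+1$ steps remain, so our policy is optimal for that problem. The value of any policy differs between the two problems by at most $\epsilon/2$, and the claim follows.
\end{proof}

\section{Summary and Remarks}

Both running times of \cite{SWWY18} follow from two properties of value iteration with sampled differences. Its steps contract for every outcome of the samples, and the gap between its step and its residual is a martingale. Because the first property does not depend on the second, there is no induction over events of high probability inside the loop, and the optimal values appear only in Lemma~\ref{lem:policy}.

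The argument bounds each sample by its range and each residual by its largest entry, and it ends a factor $1/(1-\gamma)$ short of the optimal sample complexity. It would be interesting to know whether that factor can be removed by a comparably short proof.

\end{document}
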